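\documentclass[11pt]{article}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\naive}{na\"ive Bayes}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\auc}{AUC}
\DeclareMathOperator{\poly}{poly}
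\DeclareMathOperator{\Ag}{Ag}
\DeclareMathOperator{\Dis}{Dis}

\title{Optimal Inapproximability of Feature Cross Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feature cross search asks for $k$ of the $n$ columns of a dataset whose Cartesian product has the largest normalized area under the ROC curve (AUC). Chen, Esfandiari, Fu, Mirrokni and Yu proved that, under the exponential time hypothesis (ETH), neither this objective nor the mutual information with the label can be approximated within a factor $n^{1/\poly(\log\log n)}$. We find the optimal exponents for both problems on balanced datasets with $m$ rows.

First, we show that under ETH no polynomial-time algorithm achieves a factor $m^{1-\eps}$ for the AUC, or $m^{2-\eps}$ for the mutual information. This holds even if the label is exactly the parity of $k\le\eps\log m$ binary columns and every $k^{1-\eps}$ columns satisfy the \naive\ assumption. Second, when a perfect cross is not promised, the factor $m^{1-\eps}$ is NP-hard, and hence so is every polynomial in $n$. In the other direction, a counting algorithm achieves the factors $m/2$ and $m^2/2$. Thus, when a perfect cross exists, it is easy to find a cross that beats the constant classifier by one row, and hard to find one that beats it by $m^{\eps}$ rows. The main tool is a multicolored sum-free set, which lets a block of $B$ rows carry out a consistency test whose error is an arbitrarily large power of $1/B$.
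\end{abstract}

\section{Introduction}
Crossing features is a standard way of letting a linear model see interactions. One picks a few categorical columns and treats the tuple of their values as a single new column. The model can then give a separate score to each tuple.

A small example shows both the benefit and the difficulty. A staircase lamp is wired to two switches, and it is on when exactly one of them is up. The cross of the two switches predicts the lamp perfectly, although neither switch says anything about it alone. If the lamp is wired in this way to $k$ unknown switches among $n$, the scores of small sets give no hint of where the good cross is.

Chen, Esfandiari, Fu, Mirrokni and Yu~\cite{CEFMY} began the study of approximation algorithms for this search problem. The goal is to choose $k$ out of $n$ columns so that the normalized AUC of their cross is as large as possible. They proved that under ETH the problem cannot be approximated within $n^{1/\poly(\log\log n)}$, and they proved the same bound for maximizing the mutual information with the label. They also showed that the AUC is submodular under the \naive\ assumption, so that the greedy algorithm then obtains a $1-1/e$ fraction of the optimum.

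Their lower bound is smaller than every polynomial. It comes from densest $k$-subgraph~\cite{Man17}, which has an $n^{1/4+\eps}$-approximation~\cite{BCCFV}, so that reduction cannot lead beyond the exponent $1/4$. This leaves two questions. How hard is the general problem? And does it help if the \naive\ assumption holds for small sets of columns, which is all that one can check on data?

We answer both questions for datasets with equally many positive and negative rows. If there are $m$ rows, the best approximation factor is $m^{1-o(1)}$ for the AUC and $m^{2-o(1)}$ for the mutual information, assuming ETH. Conditional independence of every $k^{1-\eps}$ columns does not improve these exponents, whereas conditional independence of every $\eps k$ columns allows the AUC to be maximized exactly in polynomial time.

Section~\ref{sec:results} states the results and outlines the proofs. Section~\ref{sec:prelim} collects the known facts that we use. Section~\ref{sec:linear} describes the datasets from which the hard instances are built. Sections~\ref{sec:perfect} and~\ref{sec:np} prove the two lower bounds, and Section~\ref{sec:alg} gives the matching algorithms. Section~\ref{sec:related} discusses other related works, and Section~\ref{sec:conclusion} concludes.

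\subsection{Problem Statement and Our Contributions}\label{sec:results}
A dataset is an explicit table with $m$ rows, which may repeat. It has a set $U$ of $n$ categorical columns and a binary label. For a uniformly random row, $X_a$ denotes the entry in column $a$ and $C$ denotes the label. For $A\subseteq U$ we write $X_A=(X_a)_{a\in A}$, and $P_i^A$ is the law of $X_A$ given $C=i$. The dataset is \emph{balanced} if each label occurs in $m/2$ rows. The hard instances of~\cite{CEFMY} are balanced datasets in this sense. Logarithms are to base $2$, and $[N]=\{1,\dots,N\}$.

\begin{definition}[Objectives~\cite{CEFMY}]
Let $X^+\sim P_1^A$ and $X^-\sim P_0^A$ be independent. The maximum AUC of $A$ is
\[
\auc^*(A)=\max_{\sigma}\Big(\Pr[\sigma(X^+)>\sigma(X^-)]+\tfrac12\Pr[\sigma(X^+)=\sigma(X^-)]\Big),
\]
where $\sigma$ ranges over real-valued score functions. We write $F(A)=2\auc^*(A)-1$ for the normalized AUC and $I(A)=I(X_A;C)$ for the mutual information with the label.
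\end{definition}

Both functions are monotone and take values in $[0,1]$. Given a dataset and $k\le n$, \emph{feature cross search} asks to maximize $F(A)$ subject to $|A|\le k$. An $\alpha$-approximation returns a feasible set whose value is at least $1/\alpha$ times the optimum.

\begin{definition}[$t$-wise \naive]
A dataset is \emph{$t$-wise \naive} if any $t$ or fewer columns are conditionally independent given the label.
\end{definition}

The assumption of~\cite{CEFMY} is the case $t=n$. Our main result is the following.

\begin{theorem}[Proof in Section~\ref{sec:perfect}]\label{thm:perfect}
Assume ETH and fix $\eps\in(0,1)$. No polynomial-time algorithm distinguishes between the following cases.
\begin{itemize}
\item[] \textup{Yes:} there are $k$ columns whose parity equals the label on every row. In particular, they form a set $A$ with $F(A)=I(A)=1$.
\item[] \textup{No:} every set $A$ of at most $k$ columns has $F(A)\le m^{-1+\eps}$ and $I(A)\le m^{-2+\eps}$.
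\end{itemize}
This holds for balanced datasets with binary columns that are $\lceil k^{1-\eps}\rceil$-wise \naive\ and satisfy $n\le m^\eps$ and $k\le\eps\log m$.
\end{theorem}

The crossed column takes at most $2^k\le m^\eps$ values here, so the hardness does not come from crosses that are too large for the data. In the No case, every function of $k$ columns agrees with the label on at most $m/2+m^\eps$ rows.

The closest earlier result that we know of is due to Bhattacharyya, Gadekar, Ghoshal and Saket~\cite[Theorem~1.7]{BGGS}. For every constant $\gamma>0$, they show that it is $\mathsf{W}[1]$-hard to tell whether $m=O(k2^{3k}\log n/\gamma^3)$ examples are labeled by a parity of $k$ columns, or whether every function of $k$ columns has accuracy at most $1/2+\gamma$. Their complexity assumption is a parameterized one, so their theorem is not contained in ours. In terms of $m$, however, their trade-off does not go below $\gamma\approx m^{-1/3}$. It relies on codes of small bias, and optimal codes would only bring it to about $m^{-1/2}$. That is also the scale of sampling noise. Theorem~\ref{thm:perfect} goes well below this scale, for all sets $A$ at once.

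If we do not insist on a perfect cross, then $\mathsf P\ne\mathsf{NP}$ suffices for the exponent $1$. We may also let the algorithm exceed its budget by any constant factor.

\begin{theorem}[Proof in Section~\ref{sec:np}]\label{thm:np}
Fix $\eps\in(0,1)$, $\beta\ge1$ and an integer $t\ge1$. It is NP-hard to distinguish between the following cases.
\begin{itemize}
\item[] \textup{Yes:} some set $A$ of $k$ columns has $F(A)\ge m^{-\eps}$ and $I(A)\ge m^{-\eps}$.
\item[] \textup{No:} every set $A$ of at most $\beta k$ columns has $F(A)\le m^{-1+\eps}$ and $I(A)\le m^{-1+\eps}$.
\end{itemize}
This holds for balanced $t$-wise \naive\ datasets with $n\le m^\eps$ binary columns.
\end{theorem}

The next theorem shows that the exponents in Theorem~\ref{thm:perfect} cannot be improved.

\begin{theorem}[Proof in Section~\ref{sec:alg}]\label{thm:alg}
There is a deterministic polynomial-time algorithm that, given a balanced dataset and $k$, either finds a set $A$ of $k$ columns with $F(A)\ge 2/m$ and $I(A)\ge2/m^2$, or correctly reports that every set of $k$ columns is independent of the label.
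\end{theorem}

For a given $A$, one can compute $F(A)$ exactly, and $I(A)$ to any inverse-polynomial precision, in polynomial time. Since $\eps$ is arbitrary, the three theorems give the following.

\begin{corollary}
Consider polynomial-time algorithms on balanced datasets, and fix $\eps>0$.
\begin{enumerate}
\item Feature cross search has an $(m/2)$-approximation. Unless $\mathsf P=\mathsf{NP}$, it has no $m^{1-\eps}$-approximation, and no $n^{K}$-approximation for any constant $K$.
\item Mutual information maximization has an $(m^2/2)$-approximation. Under ETH, it has no $m^{2-\eps}$-approximation.
\end{enumerate}
\end{corollary}

The amount of independence in Theorem~\ref{thm:perfect} is also close to the limit: $k^{1-\eps}$ cannot be replaced by $\eps k$.

\begin{proposition}[Proof in Section~\ref{sec:alg}]\label{prop:twise}
On $t$-wise \naive\ datasets with $t\ge2$, feature cross search can be solved exactly in time $m^{O(1+k/t)}\poly(n)$.
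\end{proposition}

The proof of Theorem~\ref{thm:perfect} has four steps.

First, we divide the rows into $T$ blocks of $2^r$ rows. Within a block, the columns and the label are linear forms in $r$ hidden bits. A set of columns then either determines the label on the block or is exactly independent of it there. This exact cancellation is how we get below the scale of sampling noise. We need every set of $k$ columns to determine the label on at most $T^\delta$ blocks in the No case, for a small $\delta$, and we need $2^r\le T^{O(\delta)}$.

Second, we let each block carry out consistency tests for a label cover instance. Comparing two hash values of $r$ bits uses $r$ hidden bits and has error $2^{-r}$. This leads to $2^r\approx T$, and again to $m^{-1/2}$. We compare $q+1$ hash values in $[N]$ at once instead, where $q=N^2$. The error is about $N^{-q}$, and a multicolored sum-free set implements the test with only $4q$ hidden bits. The number of hidden bits is thus an arbitrarily small fraction of the logarithm of the inverse error.

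Third, we assign tests to blocks with Zuckerman's disperser~\cite{Zuc07}. This step follows the proof that maximum clique is hard to approximate within $n^{1-\eps}$~\cite{Has99,Zuc07}, with hidden bits in the role of free bits.

Finally, we add a $t$-wise independent mask to the columns, together with a few key columns that allow a good cross to remove it.

The test in the second step needs each vertex to receive exactly one value. Enforcing this costs $k$ hidden bits, which is why $k$ is logarithmic and the assumption is ETH. For Theorem~\ref{thm:np} we use a different test, which tolerates lists of values but gives up perfect completeness.

\section{Preliminaries}\label{sec:prelim}

\subsection{Measures of Accuracy}
Let $\Delta(A)=d_{TV}(P_1^A,P_0^A)$, and let $H$ be the binary entropy function. The series $1-H(\frac{1-x}{2})=\frac1{\ln 2}\sum_{i\ge1}\frac{x^{2i}}{2i(2i-1)}$ has nonnegative coefficients that sum to $1$. Hence
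\begin{equation}\label{eq:entropy}
x^2/2\le 1-H\big(\tfrac{1-x}{2}\big)\le x^2\qquad(0\le x\le1).
\end{equation}

\begin{observation}\label{obs:tv}
In a balanced dataset, $\Delta(A)\le F(A)\le2\Delta(A)$ and $I(A)\ge\Delta(A)^2/2$. The best function of $X_A$ agrees with the label on $(1+\Delta(A))m/2$ rows.
\end{observation}
\begin{proof}
By~\cite[Observation~1]{CEFMY}, $F(A)=d_{TV}(P_1^A\times P_0^A,\,P_0^A\times P_1^A)$. Projecting to the first factor gives the lower bound on $F$. The triangle inequality through $P_0^A\times P_0^A$ gives the upper bound. The majority rule has error $\frac12\sum_x\min\{P_1^A(x),P_0^A(x)\}=(1-\Delta(A))/2$. The bound on $I$ follows from Fano's inequality and~\eqref{eq:entropy}.
\end{proof}

\subsection{Label Cover and Dispersers}
By the sparsification lemma~\cite{IPZ}, ETH implies that 3SAT with $M$ clauses cannot be solved in time $2^{o(M)}$.

\begin{definition}[Label cover]
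An instance $\cG$ consists of a bipartite multigraph $(L,R,E)$, alphabets $\Sigma$ and $\Gamma$, and a map $\pi_e:\Sigma\to\Gamma$ for each edge $e$. Assignments $f:L\to\Sigma$ and $f':R\to\Gamma$ satisfy the edge $e=(u,v)$ if $\pi_e(f(u))=f'(v)$. The \emph{value} of $\cG$ is the largest fraction of edges that can be satisfied.
\end{definition}

\begin{theorem}[Moshkovitz and Raz~\cite{MR10}]\label{thm:mr}
For every constant $\tau>0$, there is a polynomial-time reduction from 3SAT formulas with $M$ clauses to biregular label cover instances of size $M^{1+o(1)}$, with alphabet sizes bounded in terms of $\tau$. Satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $\tau$.
\end{theorem}

\begin{theorem}[Zuckerman~\cite{Zuc07}]\label{thm:zuc}
For every $\delta\in(0,1)$ there is a constant $\kappa_0$ with the following property. For every constant $s\in(0,1/2]$ and all large $\ell$, one can construct in time $2^{O(\ell)}$ a map $\Dis:[2^\ell]\times[D]\to[2^{\ell'}]$ with $D\le\kappa_0\ell/\log(1/s)$ and $\ell'=\Omega(\ell)$, such that $|\Dis(S\times[D])|\ge s2^{\ell'}$ whenever $|S|\ge2^{\delta\ell}$.
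\end{theorem}

We use it in the following form. It is important that $\kappa$ does not depend on $s$.

\begin{corollary}\label{cor:disp}
For every $\delta\in(0,1)$ there is $\kappa=\kappa(\delta)$, and for every $s\in(0,1/4]$ there is $\kappa'=\kappa'(\delta,s)$, such that the following holds. Given a finite set $\Omega$ and an integer $\ell\ge\kappa'\log(2|\Omega|)$, one can compute in time $2^{O(\ell)}$ a list of $T=2^\ell$ tuples $(\omega_{j,1},\dots,\omega_{j,D})\in\Omega^D$, $j\in[T]$, with $D\le\kappa\ell/\log(1/s)$. For every $G\subseteq\Omega$ with $|G|\le s|\Omega|$, at most $T^\delta$ indices $j$ have their whole tuple in $G$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:zuc} with $2s$ in place of $s$. Since $\log\frac1{2s}\ge\frac12\log\frac1s$, we can take $\kappa=2\kappa_0$. Choose $\kappa'$ so that the theorem applies and $2^{\ell'}\ge|\Omega|$. Number the elements of $\Omega$, and let $\omega_{j,d}$ be $\Dis(j,d)$ reduced modulo $|\Omega|$. Each element of $\Omega$ has fewer than $2\cdot2^{\ell'}/|\Omega|$ preimages under this reduction, so $G$ has fewer than $2s\cdot2^{\ell'}$. The claim follows.
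\end{proof}

\section{Linear Datasets}\label{sec:linear}
All of our hard instances have the following form. We write $\bfe_i$ for the unit vectors and $\one$ for the all-ones vector.

\begin{definition}[Linear dataset]
A \emph{linear dataset} of dimension $r$ is given by a finite set $J$ of \emph{blocks}, a nonzero vector $\bfc\in\bF_2^r$, and vectors $\bfx_{j,a}\in\bF_2^r$ for $j\in J$ and $a\in U$. It has one row for each $(j,\rho)\in J\times\bF_2^r$, in which
\[
X_a=\langle\bfx_{j,a},\rho\rangle\qquad\text{and}\qquad C=\langle\bfc,\rho\rangle .
\]
A set $A$ \emph{opens} block $j$ if $\bfc$ lies in the span of $\{\bfx_{j,a}:a\in A\}$. Let $p(A)$ be the fraction of blocks that $A$ opens, and let $p_\oplus(A)$ be the fraction of blocks in which $\sum_{a\in A}\bfx_{j,a}=\bfc$.
\end{definition}

A linear dataset has $m=|J|2^r$ rows and binary columns. Each block is balanced, since $\bfc\ne0$.

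\begin{lemma}\label{lem:linear}
Let $A$ be a set of columns of a linear dataset.
\begin{enumerate}
\item[(a)] We have $p_\oplus(A)\le\Delta(A)\le p(A)$ and $I(A)\le p(A)$.
\item[(b)] Suppose that in every block the vectors $\bfx_{j,a}$, $a\in A$, are linearly independent and no proper subfamily sums to $\bfc$. Then $I(A)\le p(A)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $S\subseteq A$ let $\chi_S=(-1)^{\sum_{a\in S}X_a}$. Averaging over $\rho$ gives
\begin{equation}\label{eq:fourier}
\bE[\chi_S]=\Pr_j\Big[\sum_{a\in S}\bfx_{j,a}=0\Big],\qquad
\bE[(-1)^C\chi_S]=p_\oplus(S).
\end{equation}

(a) By~\eqref{eq:fourier}, $p_\oplus(A)=\frac12(\bE[\chi_A\mid C=0]-\bE[\chi_A\mid C=1])\le\Delta(A)$. Suppose that $A$ does not open block $j$. Then some $\rho_0$ is orthogonal to all $\bfx_{j,a}$ with $a\in A$ and has $\langle\bfc,\rho_0\rangle=1$. Adding $\rho_0$ to $\rho$ flips $C$ and preserves $X_A$, so $X_A$ and $C$ are independent within this block. The block of a random row is independent of $C$. Thus $P_1^A-P_0^A$ is the average of the corresponding differences within the blocks, which gives $\Delta(A)\le p(A)$. For the same reason, $I(A)\le I(X_A,j;C)=I(X_A;C\mid j)\le p(A)$.

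(b) The first expectation in~\eqref{eq:fourier} now vanishes for $S\neq\emptyset$, and the second vanishes for $S\ne A$. By Fourier inversion,
\[
\Pr[X_A=x,\,C=b]=2^{-|A|-1}\big(1+p_\oplus(A)(-1)^{b+\sum_a x_a}\big).
\]
Hence $I(A)=1-H(\frac{1-p_\oplus(A)}2)\le p(A)^2$ by~\eqref{eq:entropy}.
\end{proof}

The next lemma makes a linear dataset $t$-wise \naive\ without changing its gap.

\begin{lemma}[Masking, proof in Appendix~\ref{app:mask}]\label{lem:mask}
Consider a linear dataset with column set $U$, where $|U|=n_0$. Let $1\le t<g$ be integers with $2^g\ge(n_0+g+1)^t$. In time $2^{O(g)}$ one can find vectors $\mu_a\in\bF_2^g$, $a\in U$, with the following properties. Add $2g$ \emph{key columns} $(i,b)\in[g]\times\bF_2$, and define a linear dataset on the same blocks, with $2g$ more dimensions, by
\[
\bfx'_{j,a}=(\bfx_{j,a},\mu_a,0),\qquad \bfx'_{j,(i,b)}=(0,b\,\bfe_i,\bfe_i),\qquad \bfc'=(\bfc,0,\one).
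\]
\begin{enumerate}
\item[(a)] For every $A\subseteq U$, the new dataset has a set $A'$ with $|A'|=|A|+g$ and $p_\oplus(A')=p_\oplus(A)$.
\item[(b)] If $A'$ opens a block of the new dataset, then it contains a key column $(i,b)$ for each $i\in[g]$, and $A'\cap U$ opens the same block of the old dataset.
\item[(c)] The new dataset is $t$-wise \naive.
\end{enumerate}
\end{lemma}

\section{Hardness with a Perfect Cross}\label{sec:perfect}
We begin with the vectors that implement the equality test. They form what is called a $(q+1)$-colored sum-free set. Such sets of essentially optimal size were constructed by Lov\'asz and Sauermann~\cite{LS19}, and their theorem could be used here. The following elementary construction is enough for us. It rests on Behrend's convexity argument~\cite{Beh46}.

\begin{lemma}[Equality test]\label{lem:eq}
Let $N\ge1$ and $q=N^2$. There are maps $\bfy_0,\dots,\bfy_q:[N]\to\bF_2^{4q}$ such that
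\[
\bfy_0(\sigma_0)+\bfy_1(\sigma_1)+\dots+\bfy_q(\sigma_q)=0\quad\Longleftrightarrow\quad\sigma_0=\sigma_1=\dots=\sigma_q .
\]
\end{lemma}
\begin{proof}
Write $\bF_2^{4q}=\bF_2^{2q}\times\bF_2^{2q}$, and set
\[
\bfy_i(\sigma)=(\bfe_{i+\sigma},\,\bfe_{i+\sigma^2})\quad(i\in[q]),\qquad \bfy_0(\sigma)=\sum_{i=1}^q\bfy_i(\sigma).
\]
If all $\sigma_i$ are equal, the sum vanishes. Conversely, suppose that it vanishes. The first component gives $\sum_{i=1}^q\bfe_{i+\sigma_i}=\sum_{i=1}^q\bfe_{i+\sigma_0}$. The right side has Hamming weight $q$. So the $q$ integers $i+\sigma_i$ are distinct, and they form the same set as the integers $i+\sigma_0$. Adding them up gives $\sum_{i=1}^q\sigma_i=q\sigma_0$ over the integers. In the same way, the second component gives $\sum_{i=1}^q\sigma_i^2=q\sigma_0^2$. Therefore $\sum_{i=1}^q(\sigma_i-\sigma_0)^2=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:perfect}]
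Choose $\delta\le\eps/10$ such that $1/\delta$ is a positive integer, and let $\kappa=\kappa(\delta)$ be as in Corollary~\ref{cor:disp}. Fix an integer $N\ge4$ with $\log N\ge8\kappa/\delta$, and put
\[
q=N^2,\qquad s=N^{-q/2},\qquad \tau=N^{-q}/q^2 .
\]
These are constants. Given a formula with $M$ clauses, where $M$ is large, let $\cG$ be the instance of Theorem~\ref{thm:mr} for this $\tau$.

\medskip\noindent\textbf{The tests.}
A \emph{test} is a tuple $(e_0,\dots,e_q,h)$, where the edges $e_i=(u_i,v)$ have a common endpoint $v\in R$ and $h:\Gamma\to[N]$ is any function. Let $\Omega$ be the set of tests, so $|\Omega|=M^{O(1)}$. In a uniformly random test, $v$ is uniform, the $e_i$ are independent uniform edges at $v$, and $h$ is an independent uniform function. An assignment $f:L\to\Sigma$ \emph{passes} the test if the $q+1$ numbers $h(\pi_{e_i}(f(u_i)))$ are equal.

If $\cG$ has value $1$, some $f$ passes all tests. Suppose that $\cG$ has value at most $\tau$, and fix $f$. For each $v\in R$ choose a random edge $e=(u,v)$, and set $f'(v)=\pi_e(f(u))$. For $i\ne i'$, the probability that $\pi_{e_i}(f(u_i))=\pi_{e_{i'}}(f(u_{i'}))$ equals the expected fraction of edges satisfied by $f$ and $f'$. It is therefore at most $\tau$. When the $q+1$ projections are distinct, their images under $h$ are all equal with probability $N^{-q}$. Hence
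\begin{equation}\label{eq:pass}
\Pr_{\omega\in\Omega}[f\text{ passes }\omega]\le\binom{q+1}{2}\tau+N^{-q}\le2N^{-q}\le s .
\end{equation}

\medskip\noindent\textbf{The dataset.}
Let $k_0=\lceil M^{1-\delta}\rceil$, $\ell=k_0/\delta$ and $T=2^\ell$. Corollary~\ref{cor:disp} gives tests $\omega_{j,d}$ for $j\in[T]$ and $d\in[D]$, where
\[
4qD\le\frac{4q\kappa\ell}{(q/2)\log N}\le\delta\ell .
\]
Partition $L$ into parts $L_1,\dots,L_{k_0}$ of size at most $\lceil|L|/k_0\rceil$. There is a column $(b,\phi)$ for each $b\in[k_0]$ and each map $\phi:L_b\to\Sigma$. The number $n_0$ of columns satisfies $\log n_0\le M^{\delta+o(1)}$.

The blocks are the indices $j\in[T]$. The vectors lie in $\bF_2^{k_0}\times(\bF_2^{4q})^D$, whose dimension is at most $2\delta\ell$. For a test $\omega=(e_0,\dots,e_q,h)$, let
\[
\bfy(\omega;b,\phi)=\sum_{i:\,u_i\in L_b}\bfy_i\big(h(\pi_{e_i}(\phi(u_i)))\big).
\]
We define
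\[
\bfx_{j,(b,\phi)}=\big(\bfe_b,\ \bfy(\omega_{j,1};b,\phi),\dots,\bfy(\omega_{j,D};b,\phi)\big),\qquad\bfc=(\one,0,\dots,0).
\]

For $f:L\to\Sigma$, let $A_f=\{(b,f|_{L_b}):b\in[k_0]\}$. For each test $\omega$,
\[
\sum_{(b,\phi)\in A_f}\bfy(\omega;b,\phi)=\sum_{i=0}^q\bfy_i\big(h(\pi_{e_i}(f(u_i)))\big).
\]
By Lemma~\ref{lem:eq}, the vectors of $A_f$ in block $j$ sum to $\bfc$ if and only if $f$ passes all of $\omega_{j,1},\dots,\omega_{j,D}$. In particular, if the formula is satisfiable, then $p_\oplus(A_f)=1$ for some $f$.

Now let $A$ be any set of at most $k_0$ columns that opens a block. The first component shows that a subfamily summing to $\bfc$ contains a column $(b,\phi)$ for every $b\in[k_0]$. So $A=A_f$ for some $f$, and the subfamily is all of $A$. Thus $A$ opens exactly the blocks in which $f$ passes all $D$ tests. If the formula is unsatisfiable, then~\eqref{eq:pass} and Corollary~\ref{cor:disp} give
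\begin{equation}\label{eq:sound}
p(A)\le T^{\delta-1}\qquad\text{whenever }|A|\le k_0 .
\end{equation}

\medskip\noindent\textbf{Masking.}
Let $k=2k_0$, $g=k_0$ and $t=\lceil k^{1-\eps}\rceil$. Since $\delta<\eps(1-\delta)$,
\[
t\log(n_0+g+1)\le M^{(1-\delta)(1-\eps)+\delta+o(1)}=o(g).
\]
So Lemma~\ref{lem:mask} applies, and the reduction outputs the masked dataset with budget $k$. This dataset is $t$-wise \naive. Its dimension is at most $4\delta\ell$, so $T\le m\le T^{1+4\delta}$. It follows that $k=2\delta\ell\le\eps\log m$, that $\log n\le M^{\delta+o(1)}\le\eps\log m$, and that
\[
T^{\delta-1}\le m^{-(1-\delta)/(1+4\delta)}\le m^{-1+5\delta}.
\]

\medskip\noindent\textbf{The two cases.}
If the formula is satisfiable, Lemma~\ref{lem:mask}(a) gives a set $A'$ of $k$ columns with $p_\oplus(A')=1$. Their parity equals the label on every row.

Suppose that the formula is unsatisfiable, and let $|A'|\le k$. If $A'$ opens no block, then $F(A')=I(A')=0$. Otherwise, by Lemma~\ref{lem:mask}(b), it has at least $k_0$ key columns, and its other columns open a block of the old dataset. Hence $A'$ consists of a set $A_f$ and exactly one key column for each $i\in[g]$. By~\eqref{eq:sound}, $p(A')\le p(A_f)\le m^{-1+5\delta}$. Observation~\ref{obs:tv} and Lemma~\ref{lem:linear}(a) give
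\[
F(A')\le2m^{-1+5\delta}\le m^{-1+\eps}.
\]
Next, restrict all vectors to their first $k_0$ and last $g$ coordinates. In every block, the vectors of $A'$ become the $k$ distinct unit vectors, and $\bfc'$ becomes $\one$. So Lemma~\ref{lem:linear}(b) applies, and $I(A')\le m^{-2+10\delta}\le m^{-2+\eps}$.

The dataset is built in time $2^{O(M^{1-\delta})}$. A polynomial-time algorithm that distinguishes the two cases would therefore solve 3SAT in time $2^{o(M)}$, contradicting ETH.
\end{proof}

\begin{remark}[Running time]
Exhaustive search solves these instances by trying at most $n^k\le m^{\log m}$ sets. So they are not NP-hard unless NP has quasi-polynomial algorithms. Exhaustive search is in fact nearly optimal. Fix $\gamma\in(0,1)$, and run the same proof with $t$ constant and $k_0=\lceil M^{1/2+\gamma/4}\rceil$. Then $\log n\le M^{1/2-\gamma/4+o(1)}$ and $(\log m)^{2-\gamma}=O(M^{1-\gamma^2/4})$. Under ETH, the two cases therefore cannot be distinguished in time $m^{O((\log m)^{1-\gamma})}$.
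\end{remark}

\section{NP-Hardness of Approximation}\label{sec:np}
In a polynomial-time reduction, we cannot afford a hidden bit for each chosen column. A solution may then spend its whole budget on a small part of the graph. To limit what it gains by this, we let columns assign values to \emph{tuples} of vertices. The device is similar to Moshkovitz's fortification~\cite{Mos14}, and the analysis of lists follows Feige's reduction for set cover~\cite{Fei98}.

Let $\cG$ be a biregular label cover instance, and let $w$ and $N$ be positive integers. The columns are the pairs $(\bfu,\phi)\in L^w\times\Sigma^w$, and we put $k_0=|L|^w$.

A \emph{probe} at $v\in R$ is a triple $z=(\bfu,i,e)$, where $\bfu\in L^w$, $i\in[w]$, and $e$ is an edge from $u_i$ to $v$. All vertices of $R$ have equally many probes. For $\phi\in\Sigma^w$ write $\pi_z(\phi)=\pi_e(\phi_i)$. For a set $A$ of columns, let
\[
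A_{\bfu}=\{\phi:(\bfu,\phi)\in A\},\qquad A[z]=\pi_z(A_{\bfu})\subseteq\Gamma .
\]
In this section, a \emph{test} is a tuple $(z_1,\dots,z_N,h)$ of $N$ probes at a common vertex and a function $h:\Gamma\to[N]$. The set $A$ \emph{passes} the test if the sets $h(A[z_1]),\dots,h(A[z_N])$ have a common element.

\begin{lemma}[Soundness for lists, proof in Appendix~\ref{app:list}]\label{lem:list}
If $\cG$ has value at most $\tau$ and $|A|\le2\beta k_0$, then the fraction of tests that $A$ passes is at most
\[
N(2\beta/N)^N+N^2/\sqrt w+N^4\tau .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Let $\delta=\eps/10$ and $\kappa=\kappa(\delta)$. Fix an integer $N\ge\max\{8,4\beta^2\}$ with $\log N\ge4\kappa/\delta$, and let $s=N^{-N/4}$. The first term in Lemma~\ref{lem:list} is at most $N^{1-N/2}\le s/3$. Choose constants $w$ and $\tau$ that make each of the other two terms at most $s/3$.

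Given a formula with $M$ clauses, where $M$ is large, let $\cG$ be the instance of Theorem~\ref{thm:mr}. By taking disjoint copies, we may assume that $|L|\ge M$. There are $n_0=k_0|\Sigma|^w=M^{O(1)}$ columns, and the set $\Omega$ of tests has size $M^{O(1)}$.

Let $g=t\lceil\log(3n_0)\rceil$, so that $t<g\le k_0$. Let $\ell$ be the least integer with $\ell\ge\kappa'\log(2|\Omega|)$ and $\delta\ell\ge2g$. Then $T=2^\ell$ is polynomial in $M$. Corollary~\ref{cor:disp} gives tests $\omega_{j,d}$ for $j\in[T]$ and $d\in[D]$, where
\[
ND\le\frac{4\kappa\ell}{\log N}\le\delta\ell,\qquad\text{and so}\qquad N^D\le2^{ND}\le T^\delta .
\]

\medskip\noindent\textbf{The dataset.}
The blocks are the pairs $(j,b)\in[T]\times[N]^D$. The vectors lie in $\bF_2^{[D]\times[N]}$, and $\bfc=\one$. Let $\omega_{j,d}=(z_1,\dots,z_N,h)$. In block $(j,b)$, coordinate $(d,i)$ of the vector of column $(\bfu,\phi)$ equals $1$ exactly when the tuple of the probe $z_i$ is $\bfu$ and $h(\pi_{z_i}(\phi))=b_d$.

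Suppose that $f$ and $f'$ satisfy all edges. Let $A$ consist of the $k_0$ columns $(\bfu,(f(u_1),\dots,f(u_w)))$. For each $j$, consider the block $(j,b)$ with $b_d=h(f'(v))$, where $h$ and $v$ are the function and the vertex of $\omega_{j,d}$. In this block, each coordinate equals $1$ for exactly one column of $A$. Hence $p_\oplus(A)\ge N^{-D}\ge T^{-\delta}$.

Suppose instead that $\cG$ has value at most $\tau$, and let $|A|\le2\beta k_0$. If $A$ opens the block $(j,b)$, then each coordinate $(d,i)$ equals $1$ for some column of $A$. So $A$ passes every $\omega_{j,d}$, with common element $b_d$. By Lemma~\ref{lem:list} and Corollary~\ref{cor:disp}, this happens for at most $T^\delta$ indices $j$. Hence $p(A)\le T^{\delta-1}$.

\medskip\noindent\textbf{Masking.}
We have $2^g\ge(3n_0)^t\ge(n_0+g+1)^t$. Apply Lemma~\ref{lem:mask}, and set $k=k_0+g\le2k_0$. The resulting dataset is $t$-wise \naive, and
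\[
T\le m=T\cdot N^D\cdot2^{ND+2g}\le T^{1+3\delta},\qquad n\le3n_0\le2^g\le m^\eps .
\]
It is built deterministically in polynomial time.

If the formula is satisfiable, Lemmas~\ref{lem:mask}(a) and~\ref{lem:linear}(a) give a set $A'$ of $k$ columns with $\Delta(A')\ge m^{-\delta}$. By Observation~\ref{obs:tv}, both $F(A')$ and $I(A')$ are at least $m^{-2\delta}/2\ge m^{-\eps}$.

If it is unsatisfiable, a set $A'$ of at most $\beta k$ columns contains at most $2\beta k_0$ old columns. Lemma~\ref{lem:mask}(b) gives $p(A')\le T^{\delta-1}\le m^{-1+4\delta}$. So both $F(A')$ and $I(A')$ are at most $2m^{-1+4\delta}\le m^{-1+\eps}$.
\end{proof}

\section{Matching Algorithms}\label{sec:alg}
In our hard instances all small sets have value zero, so even a finite approximation factor needs an argument. We obtain one by summing a squared distance over all sets of size $k$. The counting identity below is familiar from the theory of orthogonal arrays~\cite{Del73} and from Boolean kernels~\cite{KRS05}.

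\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Give a row $y$ the sign $\xi(y)=1$ if its label is $1$, and $\xi(y)=-1$ otherwise. Let $\Ag(y,y')$ be the set of columns on which rows $y$ and $y'$ agree. Define
\[
Z(A)=\sum_x\Big(\sum_{y:\,X_A(y)=x}\xi(y)\Big)^2=\sum_{y,y':\,A\subseteq\Ag(y,y')}\xi(y)\xi(y').
\]
Then $Z(A)\ge0$, with equality exactly when $P_1^A=P_0^A$. For $|B|\le k$, let
\[
\Phi(B)=\sum_{A\supseteq B,\ |A|=k}Z(A)=\sum_{y,y':\,B\subseteq\Ag(y,y')}\xi(y)\xi(y')\binom{|\Ag(y,y')|-|B|}{k-|B|}.
\]
The last expression can be evaluated exactly in polynomial time.

If $\Phi(\emptyset)=0$, then every set of $k$ columns is independent of the label. Otherwise, start from $B=\emptyset$. For $|B|<k$ we have $\sum_{a\notin B}\Phi(B\cup\{a\})=(k-|B|)\Phi(B)$, so we can add a column and keep $\Phi$ positive. After $k$ steps we reach a set $A$ with $Z(A)>0$. All probabilities under $P_1^A$ and $P_0^A$ are multiples of $2/m$, so $\Delta(A)\ge2/m$. Observation~\ref{obs:tv} completes the proof. It also shows that some function of $X_A$ is correct on at least $m/2+1$ rows.
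\end{proof}

\begin{remark}[Unbalanced datasets]\label{rmk:unbalanced}
If the classes have sizes $m_1$ and $m_0$, use the weights $1/m_1$ and $-1/m_0$ in place of the signs. The inequality $F\ge\Delta$ does not need balance, so the algorithm approximates $F$ within $\operatorname{lcm}(m_0,m_1)$. This is $O(m)$ for any fixed class ratio, and at most $m^2/4$ in general.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:twise}]
We use the argument behind Rao's bound~\cite{Rao47}. Let $U_i$ be the set of columns that are not constant on class $i$. A column outside $U_0\cup U_1$ either determines the label, in which case we return it, or is constant and can be discarded.

Fix $i$, and let $d=\lfloor t/2\rfloor$. For each $a\in U_i$, choose a real function of $X_a$ with mean $0$ and variance $1$ on class $i$. By $t$-wise independence, the products of these functions over the sets $S\subseteq U_i$ with $|S|\le d$ are orthonormal. They lie in a space of dimension at most $m$, so there are at most $m$ such sets $S$. Every subset of $U_i$ of size at most $k$ is a union of $\lceil k/d\rceil$ of them. Therefore $U_0\cup U_1$ has at most $m^{2\lceil k/d\rceil}$ subsets of size at most $k$, and we can try them all.
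\end{proof}

\section{Other Related Works}\label{sec:related}
Encoding the label as a parity of hidden bits is already the idea of the reduction in~\cite{CEFMY}, where each edge of a graph carries two bits. The same encoding applies to hypergraphs. Polynomial hardness for dense subhypergraph problems is known under average-case conjectures~\cite{App13,CDM17}. Theorem~\ref{thm:np} avoids such conjectures by letting many columns reveal the same hidden bit.

In learning theory, a function of $k$ columns is called a $k$-junta. Finding a consistent junta is $\mathsf W[2]$-hard~\cite{AKL09}. We compared our main theorem with the result of~\cite{BGGS} in Section~\ref{sec:results}. That paper also splits a nearly linear-size PCP into parts and creates a column for each assignment to a part, as we do in Section~\ref{sec:perfect}. Koch, Strassle and Tan~\cite{KST23} combine set cover with parities to prove lower bounds for learning and testing decision trees. Hirahara~\cite{Hir22} uses secret sharing to prove the NP-hardness of learning programs. Each block of a linear dataset can likewise be viewed as a linear secret sharing scheme, or span program~\cite{KW93}. What matters in our setting is how few random bits the scheme uses compared with its error.

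Vardi~\cite{Var26} proves hardness of learning juntas from lattice assumptions, for learners that may output any hypothesis. Our bounds concern the choice of columns on a given table, and they do not address such learners.

\section{Conclusion}\label{sec:conclusion}
We determined how far the two hardness results of Chen et al.\ can be strengthened on balanced datasets with $m$ rows. The optimal exponent of $m$ is $1$ for the normalized AUC, assuming $\mathsf P\neq\mathsf{NP}$, and $2$ for the mutual information, assuming ETH. Under ETH, both bounds hold even when a perfect cross exists and every $k^{1-\eps}$ columns satisfy the \naive\ assumption.

Two questions remain open. We do not know whether the gap of Theorem~\ref{thm:perfect} becomes NP-hard when $k$ is allowed to be large. For arbitrary class sizes, Theorem~\ref{thm:np} and Remark~\ref{rmk:unbalanced} only place the exponent for the AUC between $1$ and $2$.

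\appendix

\section{Proof of Lemma~\ref{lem:mask}}\label{app:mask}
\begin{proof}
We choose the vectors $\mu_a$ so that any $t$ or fewer members of the family $\bfe_1,\dots,\bfe_g,(\mu_a)_{a\in U}$ are linearly independent. As in the Gilbert--Varshamov argument, choose them one at a time, each time avoiding all sums of at most $t-1$ earlier members. There are at most $(n_0+g+1)^{t-1}<2^g$ such sums, so a choice exists. The search takes time $2^{O(g)}$.

(a) Let $(b_1,\dots,b_g)=\sum_{a\in A}\mu_a$, and let $A'=A\cup\{(i,b_i):i\in[g]\}$. In block $j$, the vectors of $A'$ sum to $(\sum_{a\in A}\bfx_{j,a},0,\one)$. This equals $\bfc'$ exactly when $\sum_{a\in A}\bfx_{j,a}=\bfc$.

(b) Suppose that a subfamily of $A'$ sums to $\bfc'$ in block $j$. By the third component, it contains a key column for each $i\in[g]$. By the first component, its columns from $U$ sum to $\bfc$ in block $j$ of the old dataset.

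(c) Fix a block and a nonempty set $S$ of at most $t$ columns. The vectors of $S$ do not sum to $\bfc'$, because the third component of the sum has weight at most $t<g$. They do not sum to $0$ either. Indeed, their nonzero second components are distinct members of the family above, and hence linearly independent. So the second component of the sum can vanish only if $S$ consists of key columns of the form $(i,0)$. In that case the third component is nonzero.

Thus the vectors of any $t$ or fewer columns, together with $\bfc'$, are linearly independent. These columns and the label are therefore independent uniform bits in each block, and so also in the whole dataset.
\end{proof}

\section{Proof of Lemma~\ref{lem:list}}\label{app:list}
\begin{proof}
A uniformly random test consists of a uniform vertex $v\in R$, independent uniform probes $z_1,\dots,z_N$ at $v$, and an independent uniform function $h$. Let
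\[
\lambda(\bfu)=\min\{1,|A_{\bfu}|/N\},\qquad\bar\lambda=\bE_{\bfu\in L^w}\lambda(\bfu)\le2\beta/N .
\]
For a probe $z$ with tuple $\bfu$, write $\lambda(z)=\lambda(\bfu)$, and call $z$ \emph{light} if $|A_{\bfu}|<N$. Two probes $z$ and $z'$ \emph{collide} if both are light and $A[z]\cap A[z']\ne\emptyset$.

\medskip\noindent\textbf{Collisions are rare.}
We define random assignments, independently at all vertices. For $u\in L$, choose a uniform $i\in[w]$, a uniform tuple $\bfu$ with $u_i=u$, and a uniform $\phi\in A_{\bfu}$. Set $f(u)=\phi_i$. For $v\in R$, choose a uniform probe $z'$ at $v$, with tuple $\bfu'$, and a uniform $\phi'\in A_{\bfu'}$. Set $f'(v)=\pi_{z'}(\phi')$. If a list is empty, use an arbitrary value.

Let $e=(u,v)$ be a uniformly random edge, and let $\bfu$, $i$ and $z'$ be the choices made at its endpoints. Then $z=(\bfu,i,e)$ and $z'$ are independent uniform probes at a uniform vertex $v$. If they collide, the choices of $\phi$ and $\phi'$ satisfy $e$ with probability at least $1/N^2$. Since $\cG$ has value at most $\tau$, two such probes collide with probability at most $N^2\tau$. By a union bound, a random test contains a colliding pair with probability at most $N^4\tau$.

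\medskip\noindent\textbf{Tests without collisions.}
Fix probes $z_1,\dots,z_N$ with no colliding pair, and fix $b\in[N]$. The sets $A[z_i]$ of the light probes are disjoint. So, over the choice of $h$, the events $b\in h(A[z_i])$ for the light probes are independent. Each has probability at most $|A[z_i]|/N\le\lambda(z_i)$. The other probes have $\lambda(z_i)=1$. Summing over $b$, we see that $A$ passes with probability at most $N\prod_i\lambda(z_i)$.

Let $\Lambda(v)$ be the mean of $\lambda(z)$ over the probes $z$ at $v$. We have shown that
\begin{equation}\label{eq:list}
\Pr[A\text{ passes}]\le N\,\bE_v[\Lambda(v)^N]+N^4\tau .
\end{equation}

\medskip\noindent\textbf{The budget is spread evenly.}
For $i\in[w]$ and $u\in L$, let $\lambda_i(u)=\bE[\lambda(\bfu)\mid u_i=u]-\bar\lambda$. The function $\bfu\mapsto\lambda_i(u_i)$ is the orthogonal projection of $\lambda$ onto the mean-zero functions of the $i$-th coordinate. These $w$ subspaces are mutually orthogonal, so
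\[
\sum_{i=1}^w\bE_u[\lambda_i(u)^2]\le\bE_{\bfu}[\lambda(\bfu)^2]\le1 .
\]
Now $\Lambda(v)-\bar\lambda$ is the mean of $\lambda_i(u)$ over a uniform $i\in[w]$ and a uniform edge $(u,v)$ at $v$. By biregularity, $u$ is uniform in $L$ when $v$ is uniform in $R$. Jensen's inequality therefore gives $\bE_v[(\Lambda(v)-\bar\lambda)^2]\le1/w$. The map $x\mapsto x^N$ is $N$-Lipschitz on $[0,1]$, so
\[
\bE_v[\Lambda(v)^N]\le\bar\lambda^N+N\,\bE_v|\Lambda(v)-\bar\lambda|\le(2\beta/N)^N+N/\sqrt w .
\]
Substituting this into~\eqref{eq:list} proves the lemma.
\end{proof}

\end{document}
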